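\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Kurt}{Kurt}
\DeclareMathOperator{\KL}{KL}
\newcommand{\E}{\mathbb{E}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{supplemma}{Lemma}
\renewcommand{\thesupplemma}{S.\arabic{supplemma}}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Proof of the Robust Critical Exponent for Network Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Bayesian network analysis often ends with an estimate of an index, such as the susceptibility, that diverges at the fragmentation threshold. Papamichalis, Ruane, Lunag\'omez and Chandna showed that the posterior risk of this estimate scales as the inverse fourth power of the distance to the threshold, and that its worst case over a Kullback--Leibler ball of small radius $C$ is larger by a factor $1+(2+o(1))\sqrt C$. We give a short, self-contained proof. First, we condition the posterior on a small ball where the index is asymptotically linear. Second, we remove the conditioning by applying Cauchy--Schwarz to the standardized index. Third, we bound the worst-case risk on both sides by two scalar inequalities. The original moment assumptions on the parameter turn out to be unnecessary. We also make explicit two conventions that the original statement leaves implicit, and show by example that it needs both.
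\end{abstract}

\section{Introduction}

Decisions about epidemics, infrastructure and social systems often rest on one number computed from a fitted network model. Many such numbers behave like $1/\Delta$, where $\Delta$ is the distance to a percolation threshold. Near the threshold they are hard to estimate, and an error in the model may make matters worse.

\citet{WH} measure the effect of model error by the largest expected loss over a Kullback--Leibler (KL) ball around the posterior. \citet{PRLC} apply this criterion to networks. Their main result on network functionals, Theorem~3.3, concerns a posterior that contracts at rate $r_n$ around a point at distance $\Delta_0\gg r_n$ from criticality. It says that the risk has order $r_n^2/\Delta_0^4$, and that a ball of radius $C$ adds a fraction $(2+o(1))\sqrt C$ of this risk. We ask:

\medskip
\emph{Can the exponent $4$ and the constant $2$ be found without estimating the index near its pole and without solving for the least-favorable posterior?}
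\medskip

\paragraph{Local versus global moments.}
The only earlier proof of the theorem that we know is the original one. It expands the index with a second-order remainder and carries that remainder through the posterior mean, the variance and the law of the squared loss. This route is delicate. The remainder bound is local and its constant has order $\Delta_0^{-3}$, whereas the moments are integrals over the whole posterior.

We never integrate a remainder outside a small ball. The theorem already assumes an exponential moment for the normalized loss, which the original proof uses only in its KL step. That assumption controls the tails of the index \emph{in units of its own standard deviation}. Conditioning on an event of probability close to one therefore changes the variance and the kurtosis by factors close to one, and we can see this before knowing either quantity. Localization is standard in Bernstein--von Mises theory \citep[Chapter~10]{vdV}; see \citet{Spok} for its use with posterior moments. The way we compare two normalizations is a moment version of Khinchin's convergence of types \citep[Theorem~14.2]{Bill}.

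\paragraph{Worst-case risk over small balls.}
For a fixed reference law, the square-root expansion over a KL ball is well known \citep{Lam,DKPP}. Both \citet{Lam} and \citet[Theorem~S.2]{PRLC} obtain it by inverting the relation between an exponential tilt and its entropy. \citet[Proposition~2.3]{RB} gives a short derivation from strong duality. \citet[Theorem~8.4]{KSW} compare the divergence with quadratics, and \citet{DGN} treat balls around empirical measures.

Here the reference law is random and changes with $n$, so we use a bound with explicit constants. Its ingredients are known. The upper half is the usual entropy inequality, as in \citet{DKPP} and the original proof. The lower half combines a quadratic comparison with the linear tilt that \citet{DN} use for $\chi^2$ balls. Because a loss is nonnegative, this tilt needs neither truncation nor normalization. No strong duality or inverse function is involved.

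Section~\ref{sec:setup} fixes notation. Section~\ref{sec:theory} states the theorem and compares its hypotheses with the original ones, and Section~\ref{sec:discussion} discusses its scope. All proofs follow the references. They use none of the results cited above.

\section{Background and setup}
\label{sec:setup}

We observe a graph $G_n\sim P^{(n)}_{\theta_0}$, where $\theta_0=\theta_0^{(n)}\in\Theta\subset\mathbb R^p$ may depend on $n$. The symbols $o_P$ and $O_P$ refer to this law. Let $\Pi_{0,n}$ be a posterior or pseudo-posterior given $G_n$. We write $\E_n$, $\Var_n$ and $\Kurt_n$ for mean, variance and kurtosis under $\Pi_{0,n}$, and $\E_n[X;A]$ for $\E_n[X\mathbf 1_A]$. The kurtosis is $\E(X-\E X)^4/(\Var X)^2$, and it is unchanged by nonconstant affine maps of $X$.

For a network functional $R\colon\Theta\to\mathbb R$, the Bayes estimate $\E_nR$ incurs the squared loss $L_n=(R-\E_nR)^2$. Its baseline and robust risks are
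\[
  \rho_{0,n}=\E_nL_n=\Var_n(R),
  \qquad
  \rho_{\mathrm{rob},n}(C)=\sup_{Q:\ \KL(Q\Vert\Pi_{0,n})\le C}\int L_n\,\mathrm dQ .
\]
A smooth load parameter $\rho\colon\Theta\to\mathbb R$, such as a branching factor, defines $\Delta=1-\rho$. We put $\Delta_0=\Delta(\theta_0)>0$.

\section{Critical exponent for network functionals}
\label{sec:theory}

\subsection{Assumptions and main theorem}

Fix a sequence $r_n\downarrow0$.

\begin{assumption}[Simple pole]
\label{ass:R}
There are $c_0>0$, a function $H$ and neighborhoods $\mathcal N_n$ of $\theta_0$ such that:
\begin{enumerate}
\item $R=c_0/\Delta+H$ on $\mathcal N_n$, and $\|\nabla R(\theta_0)\|\asymp\Delta_0^{-2}$;
\item $\operatorname{dist}(\theta_0,\mathbb R^p\setminus\mathcal N_n)\gg r_n$. On $\mathcal N_n$, the gradient $\nabla\rho$ has a bound and a modulus of continuity independent of $n$, and $H$ is $C^1$ with $\sup_{\mathcal N_n}\|\nabla H\|=o(\Delta_0^{-2})$.
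\end{enumerate}
\end{assumption}

\begin{assumption}[Gaussian limit]
\label{ass:BvM}
Put $Z_n=(\theta-\theta_0)/r_n$. For some $Z\sim N(0,\Sigma)$ with $\Sigma$ positive definite, $\E_n\varphi(Z_n)=\E\varphi(Z)+o_P(1)$ for every bounded continuous $\varphi$.
\end{assumption}

\begin{assumption}[Uniform exponential moment]
\label{ass:exp}
We have $0<\rho_{0,n}<\infty$, and for some $t_n>0$ with $1/t_n=O_P(1)$, for instance a constant,
\[
  K_n:=\E_n\exp\bigl(t_n\,|L_n/\rho_{0,n}-1|\bigr)=O_P(1).
\]
\end{assumption}

Put $g_n=\Delta_0^2\,\nabla R(\theta_0)$ and $V_n=g_n^\top\Sigma g_n$. These are deterministic, with $\|g_n\|\asymp1$ and $V_n\asymp1$.

\begin{theorem}[Robust critical exponent]
\label{thm:main}
Let Assumptions~\ref{ass:R}--\ref{ass:exp} hold, with $\Delta_0\downarrow0$ and $\Delta_0\gg r_n$.
\begin{enumerate}
\item \textbf{Baseline posterior risk.}
\[
  \rho_{0,n}=\frac{V_n\,r_n^2}{\Delta_0^4}\,\bigl(1+o_P(1)\bigr).
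\]
Hence $V_n$ can be replaced by a constant $V_0\in(0,\infty)$ exactly when it converges. If $\theta_0$ tends to a point $\theta_\star$ near which $\rho$ is smooth, this holds with $V_0=c_0^2\,\nabla\rho(\theta_\star)^\top\Sigma\,\nabla\rho(\theta_\star)$.

\item \textbf{Sharp inflation.} For every deterministic sequence $C_n\downarrow0$,
\[
  \frac{\rho_{\mathrm{rob},n}(C_n)-\rho_{0,n}}{\rho_{0,n}\sqrt{C_n}}=2+o_P(1).
\]

\item \textbf{Sharpness.} For every such sequence and every $k<2$, the inequality $\rho_{\mathrm{rob},n}(C_n)>\rho_{0,n}(1+k\sqrt{C_n})$ holds with probability tending to one.
\end{enumerate}
\end{theorem}

\paragraph{Interpretation.}
The exponent $4$ comes from squaring a gradient of order $\Delta_0^{-2}$. The inflation coefficient is $\sqrt{2(\kappa-1)}$, where $\kappa$ is the limiting posterior kurtosis of $R$. The Gaussian value $\kappa=3$ gives $2$.

\subsection{Relation to the original statement}

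Theorem~\ref{thm:main} is Theorem~3.3 of \citet{PRLC}, without its assumption that $Z_n$ has bounded second and fourth moments. The following remarks account for the other differences in wording. They are verified at the end of the paper and play no part in the proof of the theorem.

\begin{remark}[Smoothness along the sequence]
\label{rem:smooth}
The original takes $\rho$ smooth and $H$ bounded and $C^2$ near $\theta_0$, and then lets $\theta_0$ move. Its proof treats the resulting bounds as independent of $n$. Assumption~\ref{ass:R}(2) is a weak form of this convention. It holds if $\rho$ and $H$ have uniform $C^2$ bounds on a ball about $\theta_0$ of fixed radius, or of radius proportional to $\Delta_0$. With no uniformity at all, the coefficient $2$ can be wrong.
\end{remark}

\begin{remark}[The constant $V_0$]
\label{rem:V}
The original states part~1 with a constant $V_0$ that depends on the path of $\theta_0$. This presupposes that $V_n$ converges, which can fail if $\theta_0$ wanders along the critical surface. Our part~1 gives the original formula whenever that formula is true, and covers the remaining paths as well.
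\end{remark}

\begin{remark}[The exponential moment]
\label{rem:exp}
The original assumes an exponential-moment condition on $L_n/\rho_{0,n}$, uniformly in $n$, so that the remainder in the square-root expansion is uniform. Assumption~\ref{ass:exp} is the direct reading of this. One could instead take it to mean that each loss has some finite exponential moment and that the remainder is uniform. That reading implies Assumption~\ref{ass:exp}, so it is covered too.
\end{remark}

\section{Discussion}
\label{sec:discussion}

Each assumption has one role in the proof. The pole and the Gaussian limit determine the variance and kurtosis of the index on a small ball. The exponential moment transfers them to the full posterior and limits what the adversary can gain in the tails.

That last assumption is a real restriction, here as in the original theorem. If $R(\theta)=1/(1-\theta)$ and the posterior density stays bounded away from zero as $\theta\uparrow1$, then even $\E_nR$ is infinite. The posterior must be truncated or strongly damped before the threshold. The model selection and minimax results of \citet{PRLC} are separate statements, which we have not considered.

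\begin{thebibliography}{99}

\bibitem[Billingsley(1995)]{Bill}
P.~Billingsley. \emph{Probability and Measure}, 3rd edition. Wiley, 1995.

\bibitem[Duchi et~al.(2021)]{DGN}
J.~C. Duchi, P.~W. Glynn and H.~Namkoong. Statistics of robust optimization: a generalized empirical likelihood approach. \emph{Mathematics of Operations Research}, 46:946--969, 2021.

\bibitem[Duchi and Namkoong(2019)]{DN}
J.~C. Duchi and H.~Namkoong. Variance-based regularization with convex objectives. \emph{Journal of Machine Learning Research}, 20(68):1--55, 2019.

\bibitem[Dupuis et~al.(2016)]{DKPP}
P.~Dupuis, M.~A. Katsoulakis, Y.~Pantazis and P.~Plech\'a\v{c}. Path-space information bounds for uncertainty quantification and sensitivity analysis of stochastic dynamics. \emph{SIAM/ASA Journal on Uncertainty Quantification}, 4:80--111, 2016.

\bibitem[Kuhn et~al.(2024)]{KSW}
D.~Kuhn, S.~Shafiee and W.~Wiesemann. Distributionally robust optimization. arXiv:2411.02549, 2024.

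\bibitem[Lam(2016)]{Lam}
H.~Lam. Robust sensitivity analysis for stochastic systems. \emph{Mathematics of Operations Research}, 41:1248--1275, 2016.

\bibitem[Papamichalis et~al.(2026)]{PRLC}
M.~Papamichalis, R.~Ruane, S.~Lunag\'omez and S.~Chandna. Decision-theoretic robustness for network models. arXiv:2601.02811, 2026.

\bibitem[Rey-Bellet(2026)]{RB}
L.~Rey-Bellet. Quantum robustness via sandwiched R\'enyi divergences. arXiv:2611.12738, 2026.

\bibitem[Spokoiny(2013)]{Spok}
V.~Spokoiny. Bernstein--von Mises theorem for growing parameter dimension. arXiv:1302.3430, 2013.

\bibitem[van~der Vaart(1998)]{vdV}
A.~W. van~der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.

\bibitem[Watson and Holmes(2016)]{WH}
J.~Watson and C.~Holmes. Approximate models and robust decisions. \emph{Statistical Science}, 31:465--489, 2016.

\end{thebibliography}

\appendix
\section*{Supplementary proofs}

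\begin{supplemma}[Two-sided bound over a KL ball]
\label{lem:KL}
Under a probability measure $P$, let $f\ge-1$ have mean $0$ and variance $v>0$, and let $\E e^{t|f|}\le K$ for some $t>0$. If $C>0$ and $s:=\sqrt{2C/v}<\min(t,1)$, then
\[
  -2C\;\le\;\sup_{Q:\ \KL(Q\Vert P)\le C}\int f\,\mathrm dQ-\sqrt{2vC}\;\le\;\frac{2KC}{t^3v}.
\]
\end{supplemma}

\begin{proof}
Let $h(q)=q\log q-q+1$. A probability density $q$ with respect to $P$ has divergence $\E h(q)$. Note that $C=s^2v/2$ and $sv=\sqrt{2vC}$.

\medskip\noindent\emph{Upper bound.}
Maximizing over $x$ shows that $qx-e^x+1\le h(q)$ for $q\ge0$. Take $x=sf$ and expand the exponential, whose terms of degree at least three sum to at most $(s/t)^3e^{t|f|}$. For every density in the ball,
\[
  s\,\E[qf]\le C+\E e^{sf}-1\le C+\tfrac12s^2v+(s/t)^3K=s^2v+(s/t)^3K .
\]
Now divide by $s$.

\medskip\noindent\emph{Lower bound.}
The function $q=1+s(1-s)f$ is a probability density with $q\ge1-s$. Since $h(1)=h'(1)=0$ and $h''\le1/(1-s)$ on $[1-s,\infty)$,
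\[
  \E h(q)\le\frac{\E(q-1)^2}{2(1-s)}=(1-s)\,C .
\]
So $q$ lies in the ball, and $\E[qf]=s(1-s)v=\sqrt{2vC}-2C$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:main}}

\begin{proof}
We use two affine rescalings of the index,
\[
  X_n=\frac{\Delta_0^2}{r_n}\bigl(R-R(\theta_0)\bigr),
  \qquad
  Y_n=\frac{R-\E_nR}{\sqrt{\rho_{0,n}}} .
\]

\noindent\emph{Moments on a small ball.}
Fix $M\ge1$ and let $A=\{\|Z_n\|\le M\}$. For large $n$ this ball lies in $\mathcal N_n$. On it $\Delta=\Delta_0+O(r_n)=\Delta_0(1+o(1))$, so Assumption~\ref{ass:R} gives, uniformly on $A$,
\[
  \Delta_0^2\,\nabla R=c_0(\Delta_0/\Delta)^2\,\nabla\rho+\Delta_0^2\,\nabla H=c_0\nabla\rho(\theta_0)+o(1).
\]
In particular $g_n=c_0\nabla\rho(\theta_0)+o(1)$, which gives the stated limit of $V_n$ when $\theta_0\to\theta_\star$. By the mean value theorem,
\begin{equation}
\label{eq:linear}
  \sup_A\,\bigl|X_n-g_n^\top Z_n\bigr|=o(1).
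\end{equation}
For a monomial $m$, the function $m(z)\mathbf 1\{\|z\|\le M\}$ can be placed between bounded continuous functions with arbitrarily close Gaussian means. Assumption~\ref{ass:BvM} therefore gives
\begin{equation}
\label{eq:moments}
  \E_n[m(Z_n);A]=\E\bigl[m(Z);\|Z\|\le M\bigr]+o_P(1),\qquad 0\le\deg m\le4 .
\end{equation}
Since \eqref{eq:linear} and \eqref{eq:moments} hold for each fixed $M$, they also hold along some deterministic sequence $M=M_n\to\infty$.\footnote{Let $e_{n,M}$ be the sum of the finitely many absolute errors. Choose $n_1<n_2<\cdots$ such that $e_{n,M}\le1/M$ with probability at least $1-1/M$ for all $n\ge n_M$. Put $M_n=M$ for $n_M\le n<n_{M+1}$.} Call the resulting ball $A_n$. Then $\Pi_{0,n}(A_n)=1-o_P(1)$. As $g_n$ is bounded, the first four moments of $X_n$ given $A_n$ are those of $g_n^\top Z\sim N(0,V_n)$, up to $o_P(1)$. Since $V_n\asymp1$,
\begin{equation}
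\label{eq:local}
  \Var_n(R\mid A_n)=\frac{V_n\,r_n^2}{\Delta_0^4}\bigl(1+o_P(1)\bigr),
  \qquad
  \Kurt_n(R\mid A_n)=3+o_P(1).
\end{equation}

\medskip\noindent\emph{Removing the conditioning.}
We have $Y_n^2=L_n/\rho_{0,n}$, so Assumption~\ref{ass:exp} implies $\E_nY_n^8=O_P(1)$. For $1\le j\le4$, Cauchy--Schwarz gives
\[
  \bigl|\E_n[Y_n^j;A_n^c]\bigr|\le\bigl(\E_nY_n^{2j}\bigr)^{1/2}\,\Pi_{0,n}(A_n^c)^{1/2}=o_P(1),
\]
and hence $\E_n[Y_n^j\mid A_n]=\E_nY_n^j+o_P(1)$. Because $\E_nY_n=0$ and $\E_nY_n^2=1$, it follows that
\begin{align*}
  \Var_n(R\mid A_n)/\rho_{0,n}&=\Var_n(Y_n\mid A_n)=1+o_P(1),\\
  \Kurt_n(R\mid A_n)&=\Kurt_n(Y_n\mid A_n)=\E_nY_n^4+o_P(1).
\end{align*}
Comparison with \eqref{eq:local} proves part~1 and shows that $\E_nY_n^4=3+o_P(1)$.

\medskip\noindent\emph{Inflation and sharpness.}
Apply Lemma~\ref{lem:KL} to $P=\Pi_{0,n}$ and $f=Y_n^2-1$, whose variance is $v_n=\E_nY_n^4-1=2+o_P(1)$. The condition $\sqrt{2C_n/v_n}<\min(t_n,1)$ holds with probability tending to one. Therefore
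\[
  \frac{\rho_{\mathrm{rob},n}(C_n)}{\rho_{0,n}}-1=\sqrt{2v_nC_n}+O_P(C_n)=\bigl(2+o_P(1)\bigr)\sqrt{C_n}.
\]
This is part~2, and part~3 follows at once.
\end{proof}

\subsection*{Examples for Remarks~\ref{rem:smooth} and~\ref{rem:V}}

Take integers $k_n\uparrow\infty$, and set $\Delta_0=1/(2\pi k_n)$ and $r_n=\Delta_0^2$. Under $\Pi_{0,n}$, let $Z_n$ be $N(0,\Sigma)$ conditioned on $r_n\|Z_n\|\le\Delta_0/8$. Then Assumption~\ref{ass:BvM} holds, and all moments of $Z_n$ are bounded.

In both examples below, $\Delta\ge\Delta_0/2$ and $\|\nabla R\|\le8\Delta_0^{-2}$ on the support, so $|X_n|\le8\|Z_n\|$. The moments of $X_n$ can thus be computed by dominated convergence, which shows that $\Var_nX_n$ stays bounded away from zero. Hence $|Y_n|\le c(1+\|Z_n\|)$ for a constant $c$, and Assumption~\ref{ass:exp} holds.

\medskip\noindent\emph{Smoothness without uniformity.}
Let $\Theta=(0,1)$, $\rho(\theta)=\theta$, $\Sigma=1$ and $R=1/\Delta+\varepsilon\sin(1/\Delta)$, where $0<\varepsilon<1$. The second term is smooth and bounded on $\Theta$, and $R'\asymp\Delta^{-2}$. At $Z_n=z$ we have $1/\Delta-1/\Delta_0=z/(1-\Delta_0z)$, so $X_n\to z+\varepsilon\sin z$. Since $\E[Z\sin Z]=e^{-1/2}$ and $\E[Z^3\sin Z]=2e^{-1/2}$, the limiting kurtosis is
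\[
  \kappa=3-4e^{-1/2}\varepsilon+O(\varepsilon^2).
\]
By Lemma~\ref{lem:KL}, the inflation coefficient is $\sqrt{2(\kappa-1)}$, which is less than $2$ for small $\varepsilon$.

\medskip\noindent\emph{A path with no constant $V_0$.}
Let $\Theta$ be the open unit disc, $\rho(\theta)=\|\theta\|^2$, $\Sigma=\operatorname{diag}(1,2)$ and $R=1/\Delta$. Let $\theta_0$ have norm $\sqrt{1-\Delta_0}$ and lie on the two coordinate axes alternately. Assumption~\ref{ass:R} holds and $g_n=2\theta_0$. Both $V_n$ and $\Var_nX_n=\Delta_0^4\rho_{0,n}/r_n^2$ tend to $4$ along one subsequence and to $8$ along the other.

\subsection*{Proof of Remark~\ref{rem:exp}}

\begin{proof}
Write $\ell=L_n/\rho_{0,n}$. Under the second reading $\Var_n\ell$ is finite, and for some fixed $C_0>0$,
\begin{equation}
\label{eq:B}
  1\le B:=\rho_{\mathrm{rob},n}(C_0)/\rho_{0,n}\le\sqrt{2C_0\Var_n\ell}+O_P(1).
\end{equation}
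Let $x>B$ and suppose that $a=\Pi_{0,n}(\ell>x)$ is positive. With $w=B/x$, the mixture $(1-w)\Pi_{0,n}+w\,\Pi_{0,n}(\,\cdot\mid\ell>x)$ gives $\ell$ a mean greater than $B$, so its divergence exceeds $C_0$. By convexity, that divergence is at most $w\log(1/a)$. Thus
\[
  \Pi_{0,n}(\ell>x)\le e^{-C_0x/B}\qquad\text{for all }x>B .
\]
Integration gives $\E_n\ell^3\le cB^3$ and $\E_ne^{C_0\ell/(2B)}\le c$, where $c$ depends only on $C_0$. By Cauchy--Schwarz, $\E_n\ell^2\le(\E_n\ell\cdot\E_n\ell^3)^{1/2}\le c^{1/2}B^{3/2}$. So \eqref{eq:B} becomes $B\le O(B^{3/4})+O_P(1)$, and $B=O_P(1)$. Assumption~\ref{ass:exp} follows with $t_n=C_0/(2B)$.
\end{proof}

\end{document}
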